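\documentclass[12pt]{article}
\usepackage{mathtools,amsthm,amsfonts,amssymb,enumitem}
\usepackage[margin=2.5cm]{geometry}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}
\setlist[enumerate]{label=\textup{(\roman*)},leftmargin=2.2em}

\title{Sharp failure of closed-set large-deviation bounds\\
in quadratic entropic optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

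\begin{document}
\maketitle

\begin{abstract}
Gw\'o\'zd\'z showed that the large-deviation upper bound of Bernton, Ghosal, and Nutz for entropic transport plans $P_\eps$ can fail on closed sets. That example uses a blockwise constant cost on a disconnected space. We show that the bound fails for the quadratic cost and smooth positive densities on $\R^d$, and we determine how badly it can fail in each dimension. On the line, half of the predicted exponent always survives, and one half is optimal. For $d\ge2$, exponential decay can be lost altogether: a closed set on which the rate is at least $1$ can have mass $\eps^{1+o(1)}$, and this power is optimal. For $d\ge3$, no tail condition on the marginals prevents this. For $d=2$, integrability of $e^{|x|^p}$ forces superpolynomial decay if and only if $p>1$, and the worst case is then $\exp(-\Theta(\log^p(1/\eps)))$.
\end{abstract}

\section{Introduction and main results}\label{sec:intro}

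We consider entropic optimal transport on $\R^d$ with cost $C(x,y):=\frac12|x-y|^2$. Throughout, $\mu$ and $\nu$ are probability measures with finite second moments, and $P_\eps$ is the unique minimiser of
\[
P\longmapsto\int C\,dP+\eps\,\KL(P\|\mu\otimes\nu)
\]
among their couplings. Let $P^\star$ be a weak cluster point of $P_\eps$ as $\eps\downarrow0$. It is an optimal plan \cite[Prop.~3.2]{BGN}. With $\Gamma:=\supp P^\star$, the rate function of Bernton, Ghosal, and Nutz (BGN) is
\begin{equation}\label{eq:rate}
I_\Gamma(x,y):=\sup\sum_{i=1}^k\big[C(x_i,y_i)-C(x_i,y_{\sigma(i)})\big]
=\sup\sum_{i=1}^k\ip{x_i}{y_{\sigma(i)}-y_i}.
\end{equation}
Here $(x_1,y_1)=(x,y)$, and the supremum runs over $k\ge2$, points $(x_i,y_i)\in\Gamma$ for $2\le i\le k$, and permutations $\sigma$. They proved \cite[Cor.~4.3]{BGN} that, if $P_\eps\Rightarrow P^\star$, then
\begin{equation}\label{eq:BGN}
\limsup_{\eps\downarrow0}\eps\log P_\eps(E)\le-\inf_EI_\Gamma
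\qquad\text{for all compact }E,
\end{equation}
and they asked how compactness could be relaxed.

Their theorem covers general continuous costs. In that generality, Gw\'o\'zd\'z \cite[Thm.~1.1]{Gw} showed that \eqref{eq:BGN} can fail for a closed set. The cost in that example is designed for the purpose, the space is disconnected, and the lower bound obtained for the mass of the closed set is still exponentially small. This leaves two questions. Does the failure persist for the quadratic cost and connected supports? And does a weaker bound, such as \eqref{eq:BGN} with a fraction of $I_\Gamma$, hold on all closed sets? We answer both.

Call the pair $(\mu,\nu)$ \emph{smooth} if both measures have strictly positive $C^\infty$ densities on $\R^d$ and $\nu=(\nabla\Phi)_\#\mu$, where $\Phi$ is convex and $\nabla\Phi$ is a $C^\infty$ diffeomorphism of $\R^d$. For a smooth pair, the optimal plan is unique, $P_\eps\Rightarrow P^\star$, and $I_\Gamma$ is finite and continuous (Lemma~\ref{lem:gap}). Our test set is always the closed set
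\[
F:=\{I_\Gamma\ge1\}.
\]
A \emph{tail weight} is a nondecreasing function $W:[0,\infty)\to[0,\infty)$ with $W(r)/\log r\to\infty$ as $r\to\infty$. The pair has \emph{$W$-tails} if $\int e^{W(|x|)}\,d(\mu+\nu)<\infty$.

\begin{theorem}[Polynomial decay on a closed set]\label{thm:main}\leavevmode
\begin{enumerate}
\item For every $d\ge2$, there is a smooth pair with finite moments of all orders such that
\[
P_\eps(F)=\eps^{1+o(1)}\qquad\text{as }\eps\downarrow0.
\]
In particular, $\eps\log P_\eps(F)\to0$, although $\inf_FI_\Gamma\ge1$.
\item For every $d\ge3$ and every tail weight $W$, there is a smooth pair with $W$-tails such that $P_\eps(F)=\eps^{1+o(1)}$ along a sequence $\eps\downarrow0$.
\item The power $1$ is optimal. For every $d$ and every pair $(\mu,\nu)$, there is $K<\infty$ such that $P_\eps(I_\Gamma\ge\delta)\le K\delta^{-1}\eps\log(1/\eps)$ for all $\delta>0$ and $\eps\le\frac12$.
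\end{enumerate}
\end{theorem}

On the line, by contrast, there is a universal exponential bound.

\begin{theorem}[Exactly half of the rate survives on the line]\label{thm:line}
Let $d=1$.
\begin{enumerate}
\item For every pair $(\mu,\nu)$ and all $\eps,\delta>0$,
\[
P_\eps(I_\Gamma\ge\delta)\le17\,e^{-\delta/(2\eps)}.
\]
\item For every tail weight $W$, there is a smooth pair with $W$-tails such that $\eps\log P_\eps(F)\to-\frac12$ as $\eps\downarrow0$.
\end{enumerate}
\end{theorem}

The plane is the only dimension in which the worst case depends on the tail weight.

\begin{theorem}[Exponential tails are critical in the plane]\label{thm:plane}
Let $d=2$, $p>0$, and $W(r)=r^p$.
\begin{enumerate}
\item There are $K<\infty$ and a smooth pair with $W$-tails such that, along a sequence $\eps\downarrow0$,
\[
P_\eps(F)\ge\eps\exp\big(-K\log^p(1/\eps)\big).
\]
\item Let $p>1$. For every pair with $W$-tails, every $\delta>0$, and all sufficiently small $\eps$,
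\[
P_\eps(I_\Gamma\ge\delta)\le\exp\Big(-\tfrac12\big(c\sqrt\delta\,\log(1/\eps)\big)^p\Big),
\]
where $c>0$ is an absolute constant.
\end{enumerate}
\end{theorem}

\begin{corollary}[No full LDP]\label{cor:noLDP}
For the smooth pairs of Theorems~\ref{thm:main}(i)--(ii), \ref{thm:line}(ii), and~\ref{thm:plane}(i), no lower semicontinuous rate function gives a full large-deviation principle (LDP) for $(P_\eps)$ at speed $1/\eps$.
\end{corollary}

In our examples $P^\star$ is singular with respect to $\mu\otimes\nu$. The convergence $P_\eps\Rightarrow P^\star$ is therefore weak, and not in total variation as in \cite{Gw}.

\subsection{Idea of the construction}

As in \cite{Gw}, we use finite blocks that escape to infinity, each active at its own temperature, and then lift them to nonatomic marginals. The mechanism inside a block is different.

Put a unit of supply and a unit of demand at each vertex of a lattice path with $k$ steps. Add a unit of demand at the end of the path, and a unit of supply at an outside point that is slightly closer to the start than to the end. In the unregularised problem, the extra unit goes directly to the end, because relaying it along the path is too expensive. At temperature of order one, however, neighbouring vertices already exchange mass in both directions. Heuristically, a small net current $\eta$ then costs only $O(\eta^2k)$, while it saves an amount of order $\eta k$. So a fixed fraction of the extra unit goes to the start, although the rate of this move is of order $k$. After we scale lengths by $k^{-1/2}$ and normalise the mass, a move with rate of order one has probability of order $1/k$ at temperature $1/k$.

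The path can be folded, provided that no cheap shortcuts are created. The scaled path then fits into a ball of bounded radius if $d\ge3$, and of radius $O(\log k)$ if $d=2$. This logarithm cannot be avoided, and it produces the threshold in Theorem~\ref{thm:plane}.

Section~\ref{sec:upper} contains the three upper bounds. Section~\ref{sec:blocks} constructs the finite blocks, and Section~\ref{sec:lift} lifts them to smooth pairs. Two geometric lemmas are proved in Appendices~\ref{app:path} and~\ref{app:packing}. The letter $K$ denotes finite constants that may change from line to line.

\subsection{Related works}

The closest works are \cite{BGN} and \cite{Gw}. For large deviations with compactly supported marginals, see Nutz and Wiesel \cite{NW} and, on path space, Kato \cite{Kato}. A later example of Gw\'o\'zd\'z \cite{Gw2} concerns a different phenomenon, the nonconvergence of $P_\eps$ for a Lipschitz cost on a compact space.

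Theorem~\ref{thm:main}(iii) is a consequence of the known $O(\eps\log(1/\eps))$ bound on the entropic value; see \cite{CPT,EN}. We include a short proof, based on the block approximation of \cite{CDPS}, because it shows that parts (i) and (ii) are sharp.

Our folded paths are lattice versions of Whitney's arc of critical points \cite{Whitney}. The special role of the plane for functions with a quadratic modulus of continuity goes back to Besicovitch and Schoenberg \cite{BS}. Altaf and Cs\"ornyei \cite{AC} used isoperimetry to characterise the moduli of continuity that force a function to have a null image. Lemmas~\ref{lem:packing} and~\ref{lem:path} are finite counterparts of these results. We prove them in the form that we need and claim no novelty for the underlying geometry. We also use the computation behind Hoeffding's covariance identity in Lemma~\ref{lem:area}, and Minty's change of variables \cite{Minty} in Subsection~\ref{subsec:plane}.

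\section{Upper bounds beyond compact sets}\label{sec:upper}

\subsection{The BGN rate and the duality gap}

We use two standard facts. First, by the Schr\"odinger factorisation \cite[Prop.~A.1]{BGN},
\begin{equation}\label{eq:factor}
P_\eps(dx,dy)=e^{\ip xy/\eps}\,\alpha(dx)\,\beta(dy)
\end{equation}
for $\sigma$-finite measures $\alpha\sim\mu$ and $\beta\sim\nu$ that depend on $\eps$. They are finite on bounded sets, because the kernel is locally bounded away from zero. Second, by Kantorovich duality \cite[Thms.~2.9 and~2.12]{Villani}, there is a lower semicontinuous convex $\phi\in L^1(\mu)$, with Legendre transform $\phi^*\in L^1(\nu)$, such that the gap
\[
G_\phi(x,y):=\phi(x)+\phi^*(y)-\ip xy\ge0
\]
vanishes $P^\star$-almost everywhere. By lower semicontinuity, it vanishes on $\Gamma$.

\begin{lemma}[Rate and gap; cf.\ {\cite[Prop.~4.5]{BGN}}]\label{lem:gap}
We always have $I_\Gamma\le G_\phi$. For a smooth pair, $P_\eps\Rightarrow P^\star$, the set $\Gamma$ is the graph of $\nabla\Phi$, and $I_\Gamma=G_\Phi$. That is,
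\begin{equation}\label{eq:bregman}
I_\Gamma(x,\nabla\Phi(x'))=\Phi(x)-\Phi(x')-\ip{\nabla\Phi(x')}{x-x'}.
\end{equation}
\end{lemma}
\begin{proof}
If $G_\phi(x,y)<\infty$, the sum in \eqref{eq:rate} equals $G_\phi(x,y)-\sum_iG_\phi(x_i,y_{\sigma(i)})$. This gives the first claim.

For a smooth pair, $(\mathrm{id},\nabla\Phi)_\#\mu$ is the only optimal plan by Brenier's theorem, so it is the weak limit of $P_\eps$. Its support is the whole graph, and $I_\Gamma\le G_\Phi$ as above. Conversely, let $y=\nabla\Phi(x')$ and $\xi_j:=x'+\frac jn(x-x')$. Use the points $(\xi_j,\nabla\Phi(\xi_j))$, $1\le j\le n$, in \eqref{eq:rate}. Match $\xi_j$ with $\nabla\Phi(\xi_{j-1})$, and match $x$ with $\nabla\Phi(\xi_n)$. The resulting sum is
\[
\sum_{j=1}^n\ip{\xi_j-\xi_{j-1}}{\nabla\Phi(\xi_{j-1})}-\ip{x-x'}{y},
\]
which tends to $G_\Phi(x,y)$ as $n\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
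Partition $\R^d$ into cubes $Q$ of side $\eps$, with centres $x_Q$. Let $(X,Y)\sim P^\star$. Given $(X,Y)$, draw $X'$ from $\mu$ conditioned on the cube containing $X$. The law $\pi$ of $(X',Y)$ is a coupling whose density with respect to $\mu\otimes\nu$ is at most $1/\mu(Q)$ on $Q\times\R^d$. By Gibbs' inequality,
\[
\KL(\pi\|\mu\otimes\nu)\le\sum_Q\mu(Q)\log\frac1{\mu(Q)}
\le\sum_Q\mu(Q)|x_Q|+\log\sum_Qe^{-|x_Q|}\le d\log\frac1\eps+K.
\]
Also $\int C\,d\pi-\int C\,dP^\star=\mathbb E\ip{X-X'}{Y}\le K\eps$. Minimality of $P_\eps$ now gives
\[
\int G_\phi\,dP_\eps=\int C\,dP_\eps-\int C\,dP^\star\le K\eps\log(1/\eps).
\]
Lemma~\ref{lem:gap} and Markov's inequality finish the proof.
\end{proof}

\subsection{A universal tail bound on the line}

Let $d=1$. Dilating both marginals by $\eps^{-1/2}$ divides $I_\Gamma$ by $\eps$, so we may take $\eps=1$. Write $P:=P_1$ and set
\begin{align*}
\Omega&:=\{(s,t):\nu((-\infty,t])\le\mu((-\infty,s))\},&
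A(x,y)&:=\big|\Omega\cap\{s<x,\ t>y\}\big|,\\
\Omega'&:=\{(s,t):\mu((-\infty,s])\le\nu((-\infty,t))\},&
A'(x,y)&:=\big|\Omega'\cap\{s>x,\ t<y\}\big|,
\end{align*}
where $|\cdot|$ denotes area. Exchanging the two marginals exchanges $A$ and $A'$. The union $\Omega\cup\Omega'$ contains almost every point of the plane. The set $\Omega$ is stable under increasing $s$ and decreasing $t$, and every coupling $\pi$ satisfies
\begin{equation}\label{eq:balance}
\pi(x\ge s,\ y\le t)\le\pi(x<s,\ y>t)\qquad\text{for }(s,t)\in\Omega.
\end{equation}

\begin{lemma}[The rate is bounded by an area]\label{lem:area}
If $x\in\supp\mu$, then $I_\Gamma(x,y)\le\max\{A(x,y),A'(x,y)\}$.
\end{lemma}
\begin{proof}
The set $\Gamma$ is monotone, so the two sides of \eqref{eq:balance} cannot both be positive for $\pi=P^\star$. Hence $\Gamma$ misses $(s,\infty)\times(-\infty,t)$ when $(s,t)\in\Omega$. Likewise, it misses $(-\infty,s)\times(t,\infty)$ when $(s,t)\in\Omega'$.

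The sum in \eqref{eq:rate} equals $\iint\Delta\,ds\,dt$, where, almost everywhere,
\[
\Delta(s,t)=\sum_i\ind{x_i>s}\big(\ind{y_i<t}-\ind{y_{\sigma(i)}<t}\big)
=\sum_i\ind{x_i<s}\big(\ind{y_i>t}-\ind{y_{\sigma(i)}>t}\big).
\]
The first expression is at most $\ind{x>s,\,y<t}$ on $\Omega$, and the second is at most $\ind{x<s,\,y>t}$ on $\Omega'$. Thus $I_\Gamma\le A+A'$.

Suppose that both areas are positive. Then there are $(s,t)\in\Omega$ and $(s',t')\in\Omega'$ with $s<x<s'$ and $t'<y<t$. The defining inequalities give $\mu((-\infty,s'])\le\mu((-\infty,s))$, so $x\notin\supp\mu$.
\end{proof}

The next inequality is the main step. We state it at the origin and later apply it after a translation.

\begin{lemma}[Corner inequality]\label{lem:corner}
Suppose that $P=e^{xy}\alpha(dx)\beta(dy)$ with $\alpha$ and $\beta$ finite. Then
\[
P(x\ge0,\ y\le0)\le e^{-A(0,0)}\,\alpha(\R)\,\beta(\R).
\]
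\end{lemma}
\begin{proof}
Since $e^{xy}\le1$ on this quadrant, we may assume that both $A(0,0)$ and the left-hand side are positive. For $s\le0\le t$, define
\begin{align*}
Q(s)&:=P(x\ge s,\ y\le0),&
N(s,t)&:=\int_{\{x\ge s\}}e^{-(x-s)(y-t)_+}\,dP,\\
M(t)&:=\int e^{xt}\,\alpha(dx),&
b(s,t)&:=\int_{(t,\infty)}e^{sy}\,\beta(dy).
\end{align*}
Then $0<Q(s)\le N(s,t)\le1$. We follow the ratio
\[
\Psi(s,t):=\frac{N(s,t)}{Q(s)M(t)}
\]
along a staircase in $\Omega$.

\emph{Step 1: a bound on $N$.} Let $(s,t)\in\Omega$. The identity $xy-(x-s)(y-t)=(x-s)t+sy$ gives
\[
N(s,t)=P(x\ge s,\ y\le t)+b(s,t)\int_{[s,\infty)}e^{(x-s)t}\,\alpha(dx).
\]
On $\{x<s,\ y>t\}$, the same identity gives $xy\le(x-s)t+sy$. By \eqref{eq:balance},
\[
0<P(x\ge s,\ y\le t)\le P(x<s,\ y>t)\le b(s,t)\int_{(-\infty,s)}e^{(x-s)t}\,\alpha(dx).
\]
In particular $b(s,t)>0$, and then $N\le1$ implies $M(t)<\infty$. Combining the two displays, we obtain
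\begin{equation}\label{eq:N}
N(s,t)\le b(s,t)\,e^{-st}M(t).
\end{equation}

\emph{Step 2: vertical moves.} Fix $(s,t')\in\Omega$. On $[0,t']$, the function $M$ is convex and continuous, hence absolutely continuous. By Tonelli's theorem, $N(s,\cdot)$ is also absolutely continuous, and
\[
\partial_tN(s,t)=b(s,t)\int(x-s)_+\,e^{(x-s)t}\,\alpha(dx)\qquad\text{for a.e.\ }t.
\]
Together with \eqref{eq:N}, this gives
\[
\partial_t\log N(s,t)\ge\frac{\int(x-s)_+\,e^{xt}\,\alpha(dx)}{M(t)}\ge\frac{M'(t)}{M(t)}-s.
\]
Therefore $\Psi(s,t')\ge e^{|s|(t'-t)}\Psi(s,t)$ for $0\le t\le t'$.

\emph{Step 3: horizontal moves.} For fixed $t$, we have
\[
\frac{N(s,t)}{Q(s)}=1+\frac{\int_{[s,\infty)}k_s\,d\alpha}{\int_{[s,\infty)}l\,d\alpha},
\]
where
\[
k_s(x):=\int_{(0,\infty)}e^{x\min\{y,t\}+s(y-t)_+}\,\beta(dy),\qquad
l(x):=\int_{(-\infty,0]}e^{xy}\,\beta(dy).
\]
The function $k_s(x)$ is nondecreasing in both $s$ and $x$, and $l$ is nonincreasing. As $s$ increases, the $\alpha$-average of $k_s$ over $[s,\infty)$ therefore cannot decrease, and that of $l$ cannot increase. So $\Psi(\cdot,t)$ is nondecreasing.

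\emph{Step 4: conclusion.} Take $s_1\le\dots\le s_n\le0=t_0\le t_1\le\dots\le t_n$ with $(s_i,t_i)\in\Omega$. Move from $(s_1,0)$ through $(s_1,t_1),(s_2,t_1),\dots,(s_n,t_n)$ to $(0,t_n)$. At the start, $\Psi\ge1/\alpha(\R)$. At the end, $\Psi\le\beta(\R)/Q(0)$ by \eqref{eq:N}. Steps 2 and 3 yield
\[
Q(0)\le\alpha(\R)\,\beta(\R)\exp\Big(-\sum_{i=1}^n|s_i|(t_i-t_{i-1})\Big).
\]
The sum is the area of a staircase inscribed in $\Omega\cap\{s<0,\ t>0\}$. The supremum of these areas is $A(0,0)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:line}(i)]
Let $P^y(dx)\propto e^{xy}\alpha(dx)$ and $P_x(dy)\propto e^{xy}\beta(dy)$ be the conditional laws of $P$. For $P$-almost every $(x_0,y_0)$, the laws $P^{y_0}$ and $P_{x_0}$ are well defined, and $P(x\ge x_0,\ y\le y_0)>0$ because $P\sim\mu\otimes\nu$. Translate such a point to the origin. Then $P$ keeps the form \eqref{eq:factor}, with new finite factors $\alpha$ and $\beta$ that are proportional to these two conditional laws. Lemma~\ref{lem:corner} applies, and in particular $A<\infty$ almost surely.

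Fix $u\ge1$ and let $E:=\{u\le A<u+1\}$. For a point $(x_0,y_0)\in E$ as above, put
\[
V_1:=P^{y_0}\big(x\ge x_0:(x,y_0)\in E\big),\qquad
V_2:=P_{x_0}\big(y\le y_0:(x_0,y)\in E\big).
\]
Again translate the point to the origin. Let $w$ and $h$ be the width and height of $\Omega\cap\{s<0,\ t>0\}$, possibly infinite. Then $wh\ge A(0,0)\ge1$. For $x>0>y$, the stability of $\Omega$ gives
\[
A(x,0)\ge A(0,0)+xh,\qquad A(0,y)\ge A(0,0)+|y|w.
\]
Hence $x|y|\le1$ whenever $x\ge0\ge y$ and both $(x,0)$ and $(0,y)$ lie in $E$. It follows that
\[
P(x\ge0,\ y\le0)\ge e^{-1}V_1V_2\,\alpha(\R)\,\beta(\R).
\]
By Lemma~\ref{lem:corner}, $V_1V_2\le e^{1-u}$ almost surely on $E$.

Every finite measure $\lambda$ on $\R$ satisfies $\lambda(\{x:\lambda([x,\infty))\le v\})\le v$. Apply this to the restriction of $P^{y_0}$ to the section of $E$, and integrate in $y_0$. This gives $P(E\cap\{V_1\le v\})\le v$, and the same bound holds for $V_2$. Since $\min\{V_1,V_2\}\le e^{(1-u)/2}$ on $E$, we obtain $P(E)\le2e^{(1-u)/2}$. Summing over $u,u+1,\dots$ gives
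\[
P(A\ge u)\le\frac{2e^{1/2}}{1-e^{-1/2}}\,e^{-u/2}\le8.5\,e^{-u/2}.
\]
By symmetry, $A'$ obeys the same bound. Lemma~\ref{lem:area} then gives $P(I_\Gamma\ge u)\le17e^{-u/2}$ for $u\ge1$. For $u<1$, this inequality is trivial.
\end{proof}

\subsection{A tail bound in the plane}\label{subsec:plane}

We need the following lemma, whose proof is deferred to Appendix~\ref{app:packing}.

\begin{lemma}[Planar packing]\label{lem:packing}
There are absolute constants $c_0>0$ and $L_0$ with the following property. If $L\ge L_0$ and points $z_1,\dots,z_L$ in a closed disc of radius $R$ satisfy $|z_i-z_j|^2\ge|i-j|$, then $R\ge c_0\sqrt L\log L$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:plane}(ii)]
Write $G:=G_\phi$, let $\eps$ be small, and set
\[
c:=\frac{c_0}{10},\qquad R:=c\sqrt\delta\log\frac1\eps,\qquad
\tau:=\mu(|x|>R)+\nu(|y|>R).
\]
We shall prove that
\begin{equation}\label{eq:planar}
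P_\eps(G\ge\delta)\le2\eps^{-3}\tau+2\eps^{-9}e^{-1/\sqrt\eps}.
\end{equation}
This suffices, since $I_\Gamma\le G$, $\tau\le Ke^{-R^p}$, and $p>1$.

\emph{Step 1: decomposition into cycles.} Let $X_R$ and $Y_R$ be the two projections of the compact set $\Gamma\cap\{|x|,|y|\le R\}$. Then $\mu(X_R^c)\le\tau$ and $\nu(Y_R^c)\le\tau$. At each point of $X_R$, the function $\phi$ has a subgradient of norm at most $R$, so it is $R$-Lipschitz on $X_R$. The same holds for $\phi^*$ on $Y_R$.

Partition $X_R$ and $Y_R$ into Borel \emph{interior cells} of diameter at most $\eps/R$, and add the \emph{exterior cells} $X_R^c$ and $Y_R^c$. For small $\eps$, at most $\eps^{-3}$ cells are needed on each side. On a product of two interior cells, $\ip xy$ oscillates by at most $2\eps$, and $G$ by at most $4\eps$.

For each $x$-cell $A$ and $y$-cell $B$, draw an edge $A\to B$ of weight $P_\eps(A\times B)$ and an edge $B\to A$ of weight $P^\star(A\times B)$. The two plans have the same marginals, so these weights form a circulation. It is a sum of at most $2\eps^{-6}$ simple cycles with positive weights.

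Call $A\to B$ \emph{bad} if $A\times B$ meets $\{G\ge\delta\}$. Each cycle has at most $\eps^{-3}$ bad edges, and the cycles through an exterior cell have total weight at most $2\tau$. So \eqref{eq:planar} holds unless some cycle of interior cells contains a bad edge and has weight at least $e^{-1/\sqrt\eps}$. Suppose that
\[
B_1\to A_1\to B_2\to\dots\to A_k\to B_{k+1}=B_1
\]
is such a cycle, with its last edge bad.

\emph{Step 2: a height function on the cycle.} Choose $(x_i,y_i)\in\Gamma\cap(A_i\times B_i)$. With $\alpha$ and $\beta$ from \eqref{eq:factor}, set
\[
G_{ij}:=G(x_i,y_j),\qquad
U_{ij}:=2\eps-\eps\log\big(\alpha(A_i)\beta(B_j)\big)-\ip{x_i}{y_j},\qquad t:=2\sqrt\eps.
\]
Then $0\le U_{ij}+\eps\log P_\eps(A_i\times B_j)\le4\eps$. Hence $U_{ij}\ge0$ and $U_{i,i+1}\le t$, with indices taken cyclically.

We can write $G_{ij}-U_{ij}=h_i+h'_j$ for some numbers $h_i$ and $h'_j$. Since $G_{jj}=0$,
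\begin{equation}\label{eq:height}
h_j-h_i=U_{ij}-U_{jj}-G_{ij}\le U_{ij}-U_{jj}.
\end{equation}
Thus $h$ rises by at most $t$ in each step of the cycle, and a step in which it rises ends at an index $j$ with $U_{jj}\le t$. On the bad edge we have $G_{k1}\ge\delta-4\eps$, so $h_k-h_1\ge\delta-4\eps-t\ge\delta/2$.

\emph{Step 3: packing.} For $1\le l\le L:=\lfloor\delta/(6t)\rfloor$, let $i(l)$ be the first index with $h_{i(l)}\ge h_1+3lt$. By Step 2,
\[
h_{i(l)}\le h_1+3lt+t,\qquad U_{i(l),i(l)}\le t.
\]
Put $z_i:=(x_i+y_i)/2$, so that $|z_i|\le R$. For $l<l'$, $i=i(l)$, and $j=i(l')$, it follows from \eqref{eq:height} and $U_{ji}\ge0$ that
\begin{align*}
\big(3(l'-l)-1\big)t\le h_j-h_i&\le U_{ij}+U_{ji}-U_{jj}\\
&=U_{ii}+\ip{x_i-x_j}{y_i-y_j}\le t+|z_i-z_j|^2.
\end{align*}
Hence $|z_{i(l)}-z_{i(l')}|^2\ge|l-l'|\,t$. For small $\eps$, we have $Lt\ge\delta/7$ and $\log L\ge\frac13\log(1/\eps)$. Lemma~\ref{lem:packing} then gives
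\[
R\ge c_0\sqrt{Lt}\,\log L\ge\frac{c_0}{3\sqrt7}\sqrt\delta\log\frac1\eps>R,
\]
a contradiction.
\end{proof}

\section{Discrete blocks}\label{sec:blocks}

\subsection{Blocks and their defect}

The lift will perturb the marginals of each finite model. We therefore need lower bounds that tolerate errors in the marginals.

\begin{definition}[Block and defect]\label{def:block}
A \emph{block of radius} $R\ge1$ consists of finite sets $S,S'\subset\{|x|\le R\}$, a surjection $T:S\to S'$, and a function $\psi:S'\to\R$. We require that, for each $x\in S$, the point $T(x)$ is the unique maximiser of $y\mapsto\ip xy-\psi(y)$ on $S'$. Write
\[
\ell(x):=\max_{y\in S'}\big(\ip xy-\psi(y)\big),\qquad g(x,y):=\ell(x)+\psi(y)-\ip xy.
\]
The \emph{defect} of an array $q:S\times S'\to[0,\infty)$ is
\[
\mathcal D(q):=\sum_{g(x,y)>1}q(x,y)
+\sum_{x\in S}\Big|\sum_{y}q(x,y)-1\Big|
+\sum_{y\in S'}\Big|\sum_{x}q(x,y)-\#T^{-1}(y)\Big|.
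\]
A \emph{Gibbs array at temperature $\eps$} is an array $a(x)b(y)e^{-C(x,y)/\eps}$ with $a,b>0$. We denote by $D(\eps)$ the infimum of $\mathcal D$ over these arrays.
\end{definition}

The kernel $e^{\ip xy/\eps}$ defines the same Gibbs arrays. Neither adding a constant to $\psi$ nor embedding the block in a higher dimension changes $D$.

\begin{lemma}[Two-point blocks]\label{lem:two}
For $1<a\le2$, there is a block of radius $2$ in $\R$ with $\#S=2$ and $D(\eps)\ge\frac12e^{-a^2/(2\eps)}$ for all $\eps>0$.
\end{lemma}
\begin{proof}
Take $S=S'=\{0,a\}$, $T=\mathrm{id}$, $\psi(0)=0$, and $\psi(a)\in(1,a^2)$. This is a block with $g(0,a)=\psi(a)>1$. Let $q$ be a Gibbs array with defect $\eta\le\frac12$. Then $q(0,a)\le\eta$, and comparing row $0$ with column $0$ gives $q(a,0)\le\eta$. Row $0$ and column $a$ give $q(0,0)\ge1-\eta$ and $q(a,a)\ge1-\eta$. Hence
\[
\eta^2\ge q(0,a)\,q(a,0)=q(0,0)\,q(a,a)\,e^{-a^2/\eps}\ge\tfrac14e^{-a^2/\eps}.\qedhere
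\]
\end{proof}

\subsection{Construction of the relay blocks}

The following paths are constructed in Appendix~\ref{app:path}.

\begin{lemma}[Folded lattice paths]\label{lem:path}
Let $d\in\{2,3\}$, $n\ge0$, and $H_n:=2^{dn}$. There are an integer $r_n\ge\sqrt{H_n}$, a simple nearest-neighbour path $Z_n$ in $\Z^d\cap[-r_n,r_n]^d$ from $-r_ne_1$ to $r_ne_1$, and a function $h:Z_n\to[0,H_n]$ with the following properties.
\begin{enumerate}
\item We have $h(-r_ne_1)=0$ and $h(r_ne_1)=H_n$. Prolong $Z_n$ by the two outward lattice rays on the first axis, and keep $h$ constant on each ray. Then
\begin{equation}\label{eq:quadratic}
|h(z)-h(z')|\le|z-z'|^2\qquad\text{for all vertices }z,z'.
\end{equation}
\item We have $\#Z_n\le KH_n$. Moreover, $r_n=(2n+1)\sqrt{H_n}$ if $d=2$, and $r_n\le K\sqrt{H_n}$ if $d=3$. The constant $K$ is absolute.
\end{enumerate}
\end{lemma}

Fix $n$ and write $H=H_n$ and $r=r_n$. Extend $Z_n$ along the first axis to $\pm2re_1$, and from these two points in direction $e_2$ to $\pm2re_1+4re_2$. We obtain a simple lattice path
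\[
z_0=-2re_1+4re_2,\quad z_1,\quad\dots,\quad z_k=2re_1+4re_2.
\]
Its number of vertices $N:=k+1$ satisfies $\sqrt H\le N\le K_0H$, with $K_0$ absolute. Extend $h$ by $0$ and $H$ on the two added parts, and put $h_j:=h(z_j)$. Inequality \eqref{eq:quadratic} persists, because each vertical leg is at distance at least $r\ge\sqrt H$ from all vertices where $h$ takes a different value. Let $\mathcal L:=\{0,\dots,4r\}$ index the left leg.

The extra source is
\[
x_*:=-\frac{H}{32r}\,e_1+4re_2,\qquad\text{and we write }C_j:=C(x_*,z_j).
\]
The top of each leg is its unique point closest to $x_*$. Also $|x_*-z_k|<3r$, whereas every vertex off the two legs is at distance at least $3r$ from $x_*$. Therefore
\begin{equation}\label{eq:source}
C_k-C_0=\frac H8,\qquad C_j\ge C_0\ \ (j\in\mathcal L),\qquad C_j>C_k\ \ (j\notin\mathcal L,\ j\ne k).
\end{equation}
Define
\[
S':=\{z_0,\dots,z_k\},\quad S:=S'\cup\{x_*\},\quad T(z_j):=z_j,\quad T(x_*):=z_k,
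\]
and $\psi(z_j):=\frac12|z_j|^2-\frac14h_j$.

Maximising $\ip x{z_j}-\psi(z_j)$ amounts to minimising $C(x,z_j)-h_j/4$. For $x=z_i$, the unique minimiser is $j=i$ by \eqref{eq:quadratic}. For $x=x_*$, it is $j=k$ by \eqref{eq:source}, and
\[
g(x_*,z_j)=C_j-C_k+\frac H4\ge\frac H8\qquad(j\in\mathcal L).
\]
Finally, put $\eps_n:=16/H_n$. Multiply all points by $\sqrt{\eps_n}$ and the values of $\psi$ by $\eps_n$. We call the result the \emph{$n$-th relay block}. In it, $g\ge2$ on the pairs that join the source to the left leg.

\subsection{Block estimates}

\begin{proposition}[Relay blocks]\label{prop:relay}
There are absolute constants $\eta>0$, $K$, and $n_0$ such that, for $n\ge n_0$, the $n$-th relay block satisfies
\[
\#S\le K/\eps_n,\qquad D(\eps)\ge\eta\quad\text{for all }\eps\in[\eps_n/8,\eps_n].
\]
It has radius $Kn$ if $d=2$, and radius $K$ if $d=3$.
\end{proposition}
\begin{proof}
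The bounds on the cardinality and the radius follow from Lemma~\ref{lem:path}(ii). To bound $D$, we work in lattice units, at temperature $\vartheta:=\eps/\eps_n\in[\frac18,1]$. Set
\[
\Lambda:=2^{12}e^4,\qquad\eta:=\min\Big\{\frac1{10},\frac1{8\Lambda K_0}\Big\}.
\]
Let $n$ be large, and suppose that a Gibbs array $q$ has $\mathcal D(q)\le\eta$. After moving a constant between its two factors, we can write
\[
q_{ij}=a_ib_j\kappa_{ij},\qquad\kappa_{ij}:=e^{-C(z_i,z_j)/\vartheta},\qquad
q_{*j}=b_je^{-(C_j-C_k)/\vartheta}.
\]
All entries of $q$ are at most $2$. The kernel is symmetric, $\kappa_{i,i+1}\ge e^{-4}$, and $\sum_i\kappa_{ij}\le\sum_{z\in\Z^3}e^{-|z|^2/2}\le16$. The sum $\sum_{j\in\mathcal L}q_{*j}$ is part of the defect. By \eqref{eq:source}, it follows that
\begin{equation}\label{eq:b0}
b_0\le e^{-H/8},\qquad q_{*j}\le b_j\quad(j\notin\mathcal L).
\end{equation}
We shall show that the smallness of $b_0$ propagates along the whole path, so that the source cannot dispose of its mass.

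Put $v_i:=\log(a_i/b_i)$, so that
\begin{equation}\label{eq:v}
q_{ij}=\sqrt{q_{ii}q_{jj}}\;\kappa_{ij}\,e^{(v_i-v_j)/2}.
\end{equation}
Let $V_0:=\{i:a_i/b_i\ge N^4\}$. Since $a_ib_i\le2$, we have $b_i\le\sqrt2N^{-2}$ on $V_0$ and $a_i\le\sqrt2N^2$ off $V_0$.

\emph{Step 1: currents are small.} Let $V\subset V_0$ be a superlevel set of $v$. Denote the row and column sums of $q$ at $z_i$ by $\mathrm{row}_i$ and $\mathrm{col}_i$. Then
\begin{equation}\label{eq:flux}
\sum_{i\in V,\,j\notin V}(q_{ij}-q_{ji})=\sum_{i\in V}(\mathrm{row}_i-\mathrm{col}_i+q_{*i})
\le\mathcal D(q)+\sum_{i\in V_0}b_i\le2\eta.
\end{equation}
Here we used \eqref{eq:b0} and $\#T^{-1}(z_i)\ge1$. By \eqref{eq:v}, every term on the left is nonnegative.

\emph{Step 2: if $b_j\le N^{-4}$, then $q_{jj}\ge2^{-11}$ and $j\in V_0$.} We have $q_{*j}\le\eta$ and $\sum_{i\notin V_0}q_{ij}\le\sqrt2/N\le\eta$. Applying \eqref{eq:flux} to $V=\{i\in V_0:v_i>v_j\}$ gives $\sum_{i\in V_0}(q_{ij}-q_{ji})_+\le2\eta$. Finally, $\min\{q_{ij},q_{ji}\}\le\kappa_{ij}\sqrt{2q_{jj}}$ by \eqref{eq:v}. Adding these bounds,
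\[
1-\eta\le\mathrm{col}_j\le4\eta+16\sqrt{2q_{jj}}.
\]
Hence $q_{jj}\ge2^{-11}$, and $a_j/b_j=q_{jj}/b_j^2\ge2^{-11}N^8\ge N^4$.

\emph{Step 3: $b_j\le N^{-5}$ for all $j$.} For $j=0$, this follows from \eqref{eq:b0} and $N\le K_0H$. Suppose that it holds for the indices $0,\dots,j$, where $j<k$. By Step 2,
\[
\frac{b_{j+1}}{b_j}=\frac{q_{j,j+1}}{\kappa_{j,j+1}\,q_{jj}}\le\Lambda\le N,
\]
so Step 2 applies to all of $0,\dots,j+1$. Let $i\le j$, and suppose that $v_i>v_{i+1}$. Then \eqref{eq:v} and \eqref{eq:flux}, with $V=\{v\ge v_i\}$, give
\[
2\eta\ge q_{i,i+1}-q_{i+1,i}\ge2^{-11}e^{-4}\cdot2\sinh\frac{v_i-v_{i+1}}2.
\]
Thus $v_i-v_{i+1}\le\Lambda\eta$ for every $i\le j$, and so $v_0-v_{j+1}\le\Lambda\eta N\le H/8$. Consequently,
\[
b_{j+1}^2=\frac{q_{j+1,j+1}}{q_{00}}\,b_0^2\,e^{v_0-v_{j+1}}\le2^{12}e^{-H/8}\le N^{-10}.
\]
This completes the induction.

By Step 3 and \eqref{eq:b0}, the row sum at $x_*$ is at most $\eta+N^{-4}$. It is also at least $1-\eta$, which is a contradiction.
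\end{proof}

\section{A smooth lift of the discrete blocks}\label{sec:lift}

\subsection{Reduction to the blocks}

\begin{proposition}[Smooth lift]\label{prop:lift}
Let $W$ be a tail weight. For $n\ge1$, let a block in $\R^d$ be given, with source set $S_n$, radius $R_n$, and defect function $D_n$. Put
\[
L_n:=1+12\sum_{i=1}^nR_i,\qquad w_n:=\frac{e^{-W(L_n)}}{4n^2},\qquad m_n:=\frac{w_n}{\#S_n}.
\]
For any numbers $\xi_n>0$, there is a smooth pair with $W$-tails such that
\begin{equation}\label{eq:lift}
P_\eps(F)\ge m_n\big(D_n(\eps)-\xi_n\big)\qquad\text{for all }n\ge1\text{ and }\eps\ge\xi_n.
\end{equation}
\end{proposition}
\begin{proof}
Let $\chi$ be a smooth probability density with compact support in the open unit ball, and put $\chi_\gamma:=\gamma^{-d}\chi(\cdot/\gamma)$. We use small parameters $\gamma_n\in(0,w_n]$. Every smallness condition on $\gamma_n$ below depends only on the $n$-th block, its position, $m_n$, and $\xi_n$. Let
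\[
c_n:=(L_n-6R_n)e_1,\qquad U_n:=B(c_n,6R_n).
\]
These open balls form a locally finite disjoint family and avoid the open unit ball. Moreover, $|x|\le L_n$ on $U_n$.

\emph{Step 1: the potential.} The function $\ell_n$ of Definition~\ref{def:block} is convex and $R_n$-Lipschitz on $\R^d$. Near each $x\in S_n$, it is affine with gradient $T_n(x)$. Normalise it by $\ell_n(0)=2R_n^2$. Then $\ell_n>\frac12|x|^2$ for $|x|\le R_n$, and $\ell_n<\frac12|x|^2$ for $|x|\ge4R_n$. Define
\[
\theta_n:=(1-\gamma_n)\,\chi_{\gamma_n}*\big(\ell_n-\tfrac12|\cdot|^2\big)_+,\qquad
\Phi(x):=\tfrac12|x|^2+\sum_n\theta_n(x-c_n).
\]
For small $\gamma_n$, the support of $\theta_n$ lies in $B(0,4R_n)$. Since $\max\{\ell_n,\frac12|\cdot|^2\}$ is convex, $\nabla^2\theta_n\ge-(1-\gamma_n)\mathrm{Id}$. Thus $\Phi$ is smooth, has positive definite Hessian, and satisfies $\Phi\ge\frac12|x|^2$. It follows that $\nabla\Phi$ is a diffeomorphism of $\R^d$.

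In the same way, $\mathrm{id}+\nabla\theta_n$ is a diffeomorphism, and it fixes all points outside $B(0,4R_n)$. Hence $\nabla\Phi$ maps each $U_n$ onto itself and is the identity outside these balls. Finally, as $\gamma_n\to0$,
\begin{equation}\label{eq:C1}
\tfrac12|\cdot|^2+\theta_n\to\ell_n\quad\text{in $C^1$ on a neighbourhood of }S_n.
\end{equation}

\emph{Step 2: the marginals.} Choose a measure $\varrho$ with a smooth positive density such that
\[
\varrho(\R^d)=1-\sum_nw_n,\qquad\varrho(U_n)\le\gamma_n,\qquad\int e^{W(|x|)}\,d\varrho<\infty.
\]
To obtain one, take an everywhere positive, locally finite sum of translates of $\chi$ with sufficiently small coefficients. Then add a multiple of $\chi$ to adjust the total mass, which is possible since $\sum_nw_n<\frac12$. Set
\[
\mu:=\varrho+\sum_nm_n\sum_{x\in S_n}\chi_{\gamma_n}(z-c_n-x)\,dz,\qquad\nu:=(\nabla\Phi)_\#\mu.
\]
Both measures agree with $\varrho$ outside $\bigcup_nU_n$, and $\mu(U_n)=\nu(U_n)\le2w_n$. So the pair is smooth and has $W$-tails.

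\emph{Step 3: mass that enters or leaves a block lies in $F$.} Fix $n$ and drop it from the notation for the block. For $x\in S$ and $y\in S'$, put
\[
A_x:=B(c_n+x,\gamma_n),\qquad B_y:=\nabla\Phi\Big(\bigcup_{T(x)=y}A_x\Big),
\]
and let $A:=\bigcup_xA_x$ and $B:=\bigcup_yB_y$. For small $\gamma_n$, the sets $A_x$ are disjoint, and hence so are the sets $B_y$. As $\gamma_n\to0$, \eqref{eq:C1} and \eqref{eq:bregman} show that $B_y$ shrinks to $c_n+y$ and that $I_\Gamma\to g(x,y)$ uniformly on $A_x\times B_y$. For small $\gamma_n$, therefore,
\begin{equation}\label{eq:inF1}
A_x\times B_y\subset F\qquad\text{whenever }g(x,y)>1.
\end{equation}
We also have
\begin{equation}\label{eq:inF2}
(A\times U_n^c)\cup(U_n^c\times B)\subset F.
\end{equation}
Indeed, write a point of this set as $(z,\nabla\Phi(z'))$. One of $z$ and $z'$ lies in $B(c_n,4R_n)$, and the other lies outside $U_n$. The segment between them thus contains a subsegment of length $2$ on which $\nabla^2\Phi=\mathrm{Id}$. Taylor's formula with integral remainder in \eqref{eq:bregman} gives $I_\Gamma(z,\nabla\Phi(z'))\ge\int_0^2s\,ds=2$.

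\emph{Step 4: comparison with a Gibbs array.} Let $p(x,y):=P_\eps(A_x\times B_y)/m_n$. We have $\mu(A_x)=m_n+\varrho(A_x)$ and $\nu(U_n\setminus B)=\varrho(U_n\setminus A)$. Hence
\[
m_n\sum_x\Big|\sum_yp(x,y)-1\Big|\le\varrho(A)+P_\eps(A\times B^c)\le\gamma_n+P_\eps(A\times U_n^c).
\]
Likewise, $m_n$ times the total column error is at most $\gamma_n+P_\eps(U_n^c\times B)$. The product sets in \eqref{eq:inF1} and \eqref{eq:inF2} are pairwise disjoint, so
\[
m_n\mathcal D(p)\le P_\eps(F)+2\gamma_n.
\]
With $\alpha$ and $\beta$ from \eqref{eq:factor}, consider the Gibbs array
\[
q(x,y):=m_n^{-1}\,\alpha(A_x)\,\beta(B_y)\,e^{\ip{c_n+x}{c_n+y}/\eps}.
\]
Let $\omega_n$ be the supremum of $|\ip{z}{z'}-\ip{c_n+x}{c_n+y}|$ over all $x$, $y$, and $(z,z')\in A_x\times B_y$. It tends to $0$ with $\gamma_n$. For $\eps\ge\xi_n$, we have $|q-p|\le(e^{\omega_n/\xi_n}-1)\,p$. Since $\mathcal D$ is $3$-Lipschitz in $\ell^1$ and $m_n\sum p\le1$,
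\[
m_nD_n(\eps)\le m_n\mathcal D(q)\le P_\eps(F)+2\gamma_n+3(e^{\omega_n/\xi_n}-1).
\]
For small $\gamma_n$, the last two terms add up to at most $m_n\xi_n$. This proves \eqref{eq:lift}.
\end{proof}

\subsection{Transfer of the block estimates}

Whenever we apply Proposition~\ref{prop:lift} to relay blocks, we use the tolerance $\xi=\min\{\eta/2,\eps_n/8\}$ for the $n$-th relay block. If this block occupies position $j$ in the sequence, Proposition~\ref{prop:relay} then gives
\begin{equation}\label{eq:transfer}
P_\eps(F)\ge K^{-1}w_j\,\eps\qquad\text{for }\eps\in[\eps_n/8,\eps_n].
\end{equation}
On this interval, $\log(1/\eps)$ is comparable to $n$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(i) and (ii)]
By part (iii), only the lower bounds are needed.

For (i), take $W(r)=r^{1/3}$. In position $j$, use the planar relay block of index $n_0+j$, embedded in $\R^d$. Then $L_j\le Kj^2$, so $w_j\ge e^{-Kj^{2/3}}$. The intervals in \eqref{eq:transfer} cover all small $\eps$, and hence
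\[
P_\eps(F)\ge\eps\exp\big(-K\log^{2/3}(1/\eps)\big)=\eps^{1+o(1)}.
\]

For (ii), use three-dimensional relay blocks, embedded in $\R^d$. They have a common radius, so the weights $w_j$ do not depend on which blocks we select. Select indices $n_j$ that grow so fast that $n_j^{-1}\log w_j\to0$. Then \eqref{eq:transfer} gives $P_\eps(F)\ge\eps^{1+o(1)}$ along $\eps=\eps_{n_j}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plane}(i)]
Use the planar relay blocks with indices $n_j:=2^jn_0$. Then $L_j\le Kn_j$, so $w_j\ge\exp(-Kn_j^p)$. Now apply \eqref{eq:transfer} with $\eps=\eps_{n_j}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:line}(ii)]
Use the blocks of Lemma~\ref{lem:two} with $a_n^2=1+1/n$. This fixes the numbers $m_n$. Choose $t_n\downarrow0$ with $t_{n-1}\log m_n\to0$, and put $\xi_n:=\min\{t_n,\frac14e^{-1/t_n}\}$. For $\eps\in[t_n,t_{n-1}]$, we have $\xi_n\le\frac14e^{-a_n^2/(2\eps)}$, so \eqref{eq:lift} gives
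\[
P_\eps(F)\ge\tfrac14m_n\,e^{-(1+1/n)/(2\eps)}.
\]
Thus $\liminf_{\eps\downarrow0}\eps\log P_\eps(F)\ge-\frac12$. Part (i) gives the matching upper bound.
\end{proof}

\subsection{No full LDP}

\begin{proof}[Proof of Corollary~\ref{cor:noLDP}]
Suppose that a full LDP holds with rate $J$. For an open ball $B\subset\R^d\times\R^d$ centred at $z$, its lower bound and \eqref{eq:BGN} give
\[
-J(z)\le\liminf_{\eps\downarrow0}\eps\log P_\eps(B)\le-\inf_{\overline B}I_\Gamma.
\]
Shrinking the ball yields $J\ge I_\Gamma$. The upper bound on the closed set $F$ then implies $\limsup_{\eps\downarrow0}\eps\log P_\eps(F)\le-1$. In each of our examples, however, this upper limit is $0$ or $-\frac12$.
\end{proof}

\appendix
\section{Proof of Lemma~\ref{lem:path}}\label{app:path}

We first fix a template. It is a simple lattice path in $[-2,2]^d$ from $-2e_1$ to $2e_1$ that passes, without turning, through each of the $2^d$ \emph{centres} $c\in\{-1,1\}^d$. For $d=2$, join the following points by straight segments:
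\[
(-2,0),\ (-2,-2),\ (-1,-2),\ (-1,2),\ (1,2),\ (1,-2),\ (2,-2),\ (2,0).
\]
For $d=3$, use
\begin{gather*}
(-2,0,0),\ (-2,-2,0),\ (-2,-2,-1),\ (-1,-2,-1),\ (-1,2,-1),\\
(-1,2,1),\ (-1,-2,1),\ (1,-2,1),\ (1,2,1),\ (1,2,-1),\\
(1,-2,-1),\ (2,-2,-1),\ (2,-2,0),\ (2,0,0).
\end{gather*}
The template remains simple when it is prolonged by the two outward rays.

Start with $r_0=1$, the path $Z_0=(-e_1,0,e_1)$, and the values $0,0,1$. Given $Z_n$, put
\[
u:=\big\lceil\sqrt{H_{n+1}}\,\big\rceil,\qquad s:=r_n+u,\qquad r_{n+1}:=2s,
\]
and dilate the template by $s$. The dilated path crosses each cube $Q_c:=sc+[-r_n,r_n]^d$ in a straight segment. Replace this segment by a congruent lattice copy of $Z_n$ in $Q_c$ with the same initial and final points. The result is a simple path $Z_{n+1}$. Number the copies $l=0,\dots,2^d-1$ in the order in which they are visited. On copy $l$, let $h$ be the old function plus $lH_n$, and keep $h$ constant on each connecting piece.

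Since $0\le h\le H_{n+1}\le u^2$, we need to check \eqref{eq:quadratic} only when $|z-z'|<u$.

Suppose first that one of the points lies in a cube $Q_c$. Then both lie in $sc+(-s,s)^d$. Inside this open cube, the new path and its values coincide with those of the copy in $Q_c$, prolonged by its rays. The induction hypothesis applies.

Otherwise, both points lie outside all the cubes, on dilated edges of the prolonged template. Disjoint edges of $s\Z^d$ are at distance at least $s>u$. As the template is simple, the two edges are equal or consecutive. Then $h(z)=h(z')$, unless the edges meet at a point $sc$. In that case, both points lie on the rays of the copy in $Q_c$, and the induction hypothesis applies again. This proves (i).

The recursion $r_{n+1}=2r_n+2\lceil\sqrt{H_{n+1}}\,\rceil$ gives $r_n\ge\sqrt{H_n}$. It also gives $r_n=(2n+1)2^n$ if $d=2$, and $r_n\le K8^{n/2}$ if $d=3$. Finally, $\#Z_{n+1}\le2^d\,\#Z_n+Kr_{n+1}$ and $\sum_nr_n/H_n<\infty$, so $\#Z_n\le KH_n$. This proves (ii).\qed

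\section{Proof of Lemma~\ref{lem:packing}}\label{app:packing}

Let $N$ be the largest integer with $4^N<L$. Keep the first $4^N+1$ points and relabel them $z_0,\dots,z_{4^N}$. Define the locally Lipschitz functions
\[
\rho(z):=\min_i|z-z_i|,\qquad h(z):=\min_i\big(i+2|z-z_i|^2\big).
\]
From $|i-j|\le|z_i-z_j|^2\le2|z-z_i|^2+2|z-z_j|^2$, we obtain
\begin{equation}\label{eq:hj}
|h(z)-j|\le2|z-z_j|^2\qquad\text{for all }j.
\end{equation}
Let $i$ attain the minimum in $h(z)$, let $j$ attain the minimum in $\rho=\rho(z)$, and put $s:=|z-z_i|$. Then $2s^2-2\rho^2\le j-i\le(s+\rho)^2$, which forces $s\le3\rho$. Hence $|\nabla h|\le12\rho$ almost everywhere.

For $1\le n\le N$, an \emph{interval of generation $n$} is an interval $J=(a4^n,(a+1)4^n)\subset(0,4^N)$ with $a\in\Z$. For such an interval, set
\[
\Omega(J):=\{\rho<2^n,\ h\in J\}.
\]
Let $v_n$ be the minimum of $4^{-n}|\Omega(J)|$ over generation $n$. If $J$ has generation $1$ and midpoint $j$, then $\Omega(J)$ contains the open unit disc around $z_j$, by \eqref{eq:hj}. So $v_1\ge\pi/4$.

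Let $J$ have generation $n\ge2$. We use two piecewise linear cutoffs with values in $[0,1]$. The function $\chi_1$ equals $1$ on $[0,2^{n-1}]$, vanishes on $[2^n,\infty)$, and is $2^{1-n}$-Lipschitz. The function $\chi_2$ equals $1$ on the middle half of $J$, vanishes off $J$, and is $4^{1-n}$-Lipschitz. The Lipschitz function $f:=\chi_1(\rho)\chi_2(h)$ vanishes off $\Omega(J)$. It equals $1$ on $\Omega(J')$, where $J'$ is the second quarter of $J$. Almost everywhere,
\[
|\nabla f|\le\big(2^{1-n}\ind{\rho\ge2^{n-1}}+12\cdot4^{1-n}\rho\big)\mathbf 1_{\Omega(J)}
\le52\cdot4^{-n}\rho\,\mathbf 1_{\Omega(J)}.
\]
The planar Sobolev inequality $\|f\|_2\le\|\nabla f\|_1$ therefore gives
\begin{equation}\label{eq:sob}
4^n\sqrt{v_{n-1}}\le104\int_{\Omega(J)}2^{-n}\rho.
\end{equation}

Fix an interval $J_0$ of generation $m\ge2$. For $2\le n\le m$, it contains $4^{m-n}$ intervals $J$ of generation $n$. Their sets $\Omega(J)$ are disjoint subsets of $\Omega(J_0)\cap\{\rho<2^n\}$. Sum \eqref{eq:sob} over these intervals and over $n$. Since $\sum_n2^{-n}\rho\,\ind{\rho<2^n}\le2$, we obtain
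\[
4^m\sum_{n=1}^{m-1}\sqrt{v_n}\le208\,|\Omega(J_0)|,\qquad\text{and so}\qquad
v_m\ge\frac1{208}\sum_{n=1}^{m-1}\sqrt{v_n}.
\]
As $\sum_{n<m}n\ge m^2/4$ for $m\ge2$, induction gives $v_m\ge(m/832)^2$.

The set $\Omega((0,4^N))$ lies in a disc of radius $R+2^N$. Hence $\sqrt\pi\,(R+2^N)\ge2^NN/832$. Since $4^{N+1}\ge L$, this yields $R\ge c_0\sqrt L\log L$ for all large $L$.\qed

\end{document}
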